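# A finite-horizon proof of the mean square separation principle for control over ergodic Markov channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless control loop, both measurements and commands may be lost. Impicciatore, Zacchia Lun, Pepe and D'Innocenzo model the two links as independent ergodic finite-state Markov channels, with reliable acknowledgments and with the actuation channel state observed one step late. Their separation principle says that a linear plant with white noise can be mean square stabilized through a Luenberger like observer exactly when it is mean square stabilizable with delay and mean square detectable. We give a short, self-contained proof under the same assumptions. Mean square stability can be tested at one finite horizon, and at a fixed horizon a change of units makes the coupling between plant and observer negligible. No Lyapunov function, closed-loop moment operator or decay estimate for the coupling is needed.

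## I. Introduction

Fading and interference cause packet losses in wireless control networks. Such losses are often described by Bernoulli variables [1], or by finite-state Markov channels [2] when bursts matter. In the second case the loop is a Markov jump linear system (MJLS) [3]. A separation principle for MJLSs driven by one observed chain is given in [3], [4]. When the channel state reaches the controller one step late, optimal state feedback is treated in [5] and stabilizability in [6].

Impicciatore et al. [7] add a lossy sensing link. Their main result, [7, Theorem 3], is the separation principle considered here. Its printed proof is brief because it infers both implications directly from the block triangular form of the closed loop. That inference is the substance of the theorem, and it fails for general time-varying matrices (Remark 1).

The standard way to justify it has four steps:

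1. Attach a second-moment operator to the augmented Markov chain.
2. Show that the noisy system is stable exactly when this operator has spectral radius below one.
3. Derive Lyapunov functions, or a bound for square-summable inputs.
4. Estimate how the observer error propagates into the plant.

The tools for steps 1–3 are in [3, Ch. 3] and, for delayed state feedback, in [6, Sec. IV]. Step 4 is carried out for nonlinear plants over memoryless channels in [8, Theorem 18].

This note replaces steps 1 and 2 by a test on one scalar sequence, and removes steps 3 and 4. We first choose a horizon at which the two diagonal blocks contract, and only then choose the units of the plant state. The test is proved in full, and no result of MJLS theory is invoked.

Both ingredients have classical origins. The test is a form of the equivalence between mean square and exponential mean square stability [3], [9]. Shrinking the corner of a triangular matrix by a diagonal similarity is the device behind [10, Lemma 5.6.10]. Off-diagonal blocks are also known not to affect the joint spectral radius [11, Lemma II(c)] or the matrix pressure [12, Proposition 2.5]. Our contribution is to combine these ideas into a complete proof of the theorem of [7]. Further separation results appear in the journal version [13] of [7] and, for imperfect channel information, in [14]. We have not examined the proofs in those two papers and make no comparison with them.

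Section II gives the model and the stability test. Sections III and IV treat the regulator and the observer. Section V states the separation principle, Section VI works out an example, and Section VII concludes. All proofs are in the Appendix.

### A. Notation and preliminaries

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $^*$ for conjugate transposition, $\mathbb I$ for the identity, $\oplus$ for the direct sum and $\rho$ for the spectral radius. Vectors and matrices carry the Frobenius norm, $\|U\|^2=\operatorname{tr}(UU^*)$. It is submultiplicative, and its square is additive over the blocks of a matrix. A linear operator on a finite-dimensional space has spectral radius below one if and only if its powers tend to zero [10, Theorem 5.6.12].

## II. Networked control system model

As in [7], the plant and the received measurement are

$$
x_{k+1}=Ax_k+\nu_kBu_k+Gw_k,\qquad y_k=\gamma_k(Lx_k+Hw_k), \tag{1}
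$$

with $x_k\in\mathbb F^{n_x}$. The variables $\nu_k,\gamma_k\in\{0,1\}$ record the delivery of the control packet and of the measurement packet. The assumptions are the following.

**(i)** The actuation channel state $\theta_k\in\{1,\dots,\mathbf N\}$ and the sensing channel state $\eta_k\in\{1,\dots,\mathbf I\}$ are Markov chains with transition probabilities $p_{ij}$ and $q_{mn}$. Given the past and the new channel states $\theta_k=j$, $\eta_k=n$, the two packets arrive with probabilities $\hat\nu_j$ and $\hat\gamma_n$. The two links are independent.

**(ii)** Both chains are ergodic, so their distributions converge to limits that do not depend on the initial states.

**(iii)** The noise satisfies $\mathbb E[w_k]=0$, $\mathbb E[w_kw_k^*]=\mathbb I$ and $\mathbb E[w_kw_l^*]=0$ for $k\ne l$. It is independent of the initial conditions and the links, taken together.

The *operational mode* is $s_k\triangleq(\nu_k,\theta_k,\theta_{k-1},\gamma_k,\eta_k)$. By (i), it is a time-homogeneous Markov chain on a finite set $\mathbb S$. We write $\mathbb E_\sigma$ for expectation when $s_0=\sigma$.

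For a fixed initial mode, $k\geq1$ and $\sigma=(\nu,j,l,\gamma,n)$, the probability $\mathbb P(s_k=\sigma)$ equals $\mathbb P(\theta_{k-1}=l)\,\mathbb P(\eta_k=n)$ times a factor that depends only on $\sigma$. By (ii), therefore,

$$
\mathbb P(s_k=\sigma)\to\pi_\sigma, \tag{2}
$$

with the same limit for every initial condition.

The closed loops considered below have the form

$$
\xi_{k+1}=\Gamma(s_k)\xi_k+\Sigma(s_k)w_k. \tag{3}
$$

An initial condition is any pair $(\xi_0,s_0)$. It may be random, provided that $\mathbb E\|\xi_0\|^2<\infty$ and that, given $s_0$, the state $\xi_0$ is independent of the later modes.

**Definition 1** ([3], [7]). System (3) is *mean square stable* if $\mathbb E[\xi_k]$ and $\mathbb E[\xi_k\xi_k^*]$ converge, for every initial condition, to limits that do not depend on it.

For any square matrix function $\Gamma$ of the mode, put

$$
\Gamma_{k:t}\triangleq\Gamma(s_k)\cdots\Gamma(s_t),\qquad
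a_k(\Gamma)\triangleq\max_{\sigma\in\mathbb S}\mathbb E_\sigma\|\Gamma_{k:1}\|^2,
$$

where an empty product is $\mathbb I$.

**Lemma 1** (Finite-horizon test). *Under (i)–(iii), the following are equivalent:*

- *(a) system (3) is mean square stable;*
- *(b) $a_k(\Gamma)\to0$;*
- *(c) $a_h(\Gamma)<1$ for some $h\ge1$.*

## III. The state-feedback regulator

Acknowledgments report $\nu_k$ and $\theta_k$ only after $u_k$ has been sent. A gain $F=[F_l]_{l=1}^{\mathbf N}$ is therefore applied as $u_k=F_{\theta_{k-1}}x_k$, which gives

$$
x_{k+1}=X(s_k)x_k+Gw_k,\qquad X(s_k)\triangleq A+\nu_kBF_{\theta_{k-1}}. \tag{4}
$$

**Definition 2** ([6], [7]). System (1) is *mean square stabilizable with one time-step delay* if some $F$ makes (4) mean square stable.

By Lemma 1, a gain $F$ has this property exactly when $a_k(X)\to0$.

## IV. The Luenberger like observer

Given also a gain $M=[M_n]_{n=1}^{\mathbf I}$, the controller of [7] is

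$$
\tilde x_{k+1}=A\tilde x_k+\nu_kBu_k-M_{\eta_k}(y_k-\gamma_kL\tilde x_k),\qquad u_k=F_{\theta_{k-1}}\tilde x_k. \tag{5}
$$

Subtracting (5) from (1), the error $e_k\triangleq x_k-\tilde x_k$ satisfies

$$
e_{k+1}=Y(s_k)e_k+(G+\gamma_kM_{\eta_k}H)w_k,\qquad Y(s_k)\triangleq A+\gamma_kM_{\eta_k}L.
$$

### A. Observer stability analysis

Detectability is defined in [7] through a linear operator $\mathcal V$ on tuples $\mathbf T=[T_m]_{m=1}^{\mathbf I}$ of $n_x\times n_x$ matrices. Its components are

$$
\mathcal V_n(\mathbf T)\triangleq\sum_{m=1}^{\mathbf I}q_{mn}\Big(\hat\gamma_n(A+M_nL)T_m(A+M_nL)^*+(1-\hat\gamma_n)AT_mA^*\Big). \tag{6}
$$

**Definition 3** ([7]). System (1) is *mean square detectable* if some $M$ gives $\rho(\mathcal V)<1$.

**Proposition 1.** *Under (i), for every $M$, we have $\rho(\mathcal V)<1$ if and only if $a_k(Y)\to0$.*

## V. The separation principle

Since $u_k=F_{\theta_{k-1}}(x_k-e_k)$, the closed loop formed by (1) and (5) is system (3) with

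$$
\xi_k=\begin{bmatrix}x_k\\ e_k\end{bmatrix},\quad
\Gamma(s_k)=\begin{bmatrix}X(s_k)&-\nu_kBF_{\theta_{k-1}}\\0&Y(s_k)\end{bmatrix},\quad
\Sigma(s_k)=\begin{bmatrix}G\\G+\gamma_kM_{\eta_k}H\end{bmatrix}. \tag{7}
$$

**Theorem 1.** *Assume (i)–(iii). For every pair of gains $(F,M)$, the closed loop (7) is mean square stable if and only if (4) is mean square stable and $\rho(\mathcal V)<1$.*

*Consequently, gains that make (7) mean square stable exist if and only if (1) is mean square stabilizable with one time-step delay and mean square detectable.*

The second assertion is [7, Theorem 3]. The first applies, in particular, to the gains obtained from the stabilizing solutions of the two coupled Riccati equations in [7], whenever those solutions exist. The theorem concerns stability, and the Riccati theory of [7] is neither used nor reproved here.

**Remark 1.** Triangular form alone does not give separation. Consider the deterministic matrices

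$$
\begin{bmatrix}b_k&1\\0&b_k\end{bmatrix},\qquad b_k=\sqrt{k/(k+1)},\quad k\ge1.
$$

The product of the first $k$ has diagonal entries $1/\sqrt{k+1}\to0$, while its corner entry is at least $k/\sqrt{k+1}\to\infty$. For a finite time-homogeneous chain, the implication (c)⇒(a) of Lemma 1 is what excludes such behavior.

## VI. Numerical example

Take a scalar plant with $A=\alpha\in\mathbb R$ and $B=L=1$, and let

$$
[p_{ij}]=[q_{mn}]=\begin{bmatrix}0.4&0.6\\0.2&0.8\end{bmatrix},\qquad \hat\nu=\hat\gamma=[\,0.5,\ 1\,].
$$

On either link, the probability of losing packets $1,\dots,k$ is largest when the channel starts in state 1, and it then equals $5^{-k}$. On this event the corresponding product is $\alpha^k$, whatever the gain. Hence $a_k(X)$ and $a_k(Y)$ are at least $(\alpha^2/5)^k$.

Equality holds for $F_l=M_n=-\alpha$, because one delivered packet then makes the product zero. So the closed loop can be made mean square stable exactly when $\alpha^2<5$.

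For $\alpha=2$ and these gains, the two choices in the proof of Theorem 1 can be made by hand. The horizon $h=4$ gives $a_4(X)+a_4(Y)=0.8192$. The corner of $\Gamma_{4:1}$ is a sum of four terms of modulus at most $16$. Replacing $x_k$ by $x_k/200$ thus gives a closed loop with

$$
a_4\le0.8192+(64/200)^2=0.9216<1.
$$

## VII. Conclusion

For two independent ergodic Markov channels, stability of the regulator, of the observer and of the closed loop can each be read from the expected squared norm of a matrix product. One finite horizon certifies stability, and rescaling the plant state makes the coupling negligible at that horizon. These two facts yield the separation principle of [7].

## References

[1] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, 2007.

[2] P. Sadeghi, R. A. Kennedy, P. B. Rapajic and R. Shams, "Finite-state Markov modeling of fading channels: a survey of principles and applications," *IEEE Signal Process. Mag.*, vol. 25, 2008.

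[3] O. L. V. Costa, M. D. Fragoso and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[4] O. L. V. Costa and E. F. Tuesta, "$H_2$-control and the separation principle for discrete-time Markovian jump linear systems," *Math. Control Signals Systems*, vol. 16, pp. 320–350, 2004.

[5] I. Matei, N. C. Martins and J. S. Baras, "Optimal linear quadratic regulator for Markovian jump linear systems, in the presence of one time-step delayed mode observations," *IFAC World Congress*, 2008.

[6] Y. Zacchia Lun and A. D'Innocenzo, "Stabilizability of Markov jump linear systems modeling wireless networked control scenarios," *IEEE Conf. Decision and Control*, 2019; arXiv:1907.12403.

[7] A. Impicciatore, Y. Zacchia Lun, P. Pepe and A. D'Innocenzo, "Optimal output-feedback control and separation principle for Markov jump linear systems modeling wireless networked control scenarios," *American Control Conf.*, 2021; arXiv:2103.08992.

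[8] A. Diwadkar, S. Dasgupta and U. Vaidya, "Control of systems in Lure form over erasure channels," arXiv:1408.6914.

[9] Y. Ji, H. J. Chizeck, X. Feng and K. A. Loparo, "Stability and control of discrete-time jump linear systems," *Control Theory Adv. Tech.*, vol. 7, 1991.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[11] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, pp. 21–27, 1992.

[12] I. D. Morris, "An inequality for the matrix pressure function and applications," arXiv:1507.00642.

[13] A. Impicciatore, Y. Zacchia Lun, P. Pepe and A. D'Innocenzo, "Optimal output-feedback control over Markov wireless communication channels," *IEEE Trans. Autom. Control*, vol. 69, no. 3, pp. 1643–1658, 2024.

[14] Y. Zacchia Lun et al., "Output-feedback control with wireless channel state detection and actuation message dropout compensation," University of L'Aquila repository, handle 11697/283462.

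## Appendix

**Proof of Lemma 1.** Write $a_k=a_k(\Gamma)$. Iterating (3) gives

$$
\xi_{k+1}=\Gamma_{k:0}\xi_0+\sum_{t=0}^k\Gamma_{k:t+1}\Sigma(s_t)w_t.
$$

Average over the noise first. By (iii), $\mathbb E[\xi_{k+1}]=\mathbb E[\Gamma_{k:0}\xi_0]$, and all cross terms in the second moment vanish. Conditioning the term with $t=k-j$ on $s_t$, we obtain

$$
\mathbb E[\xi_{k+1}\xi_{k+1}^*]=\mathbb E[\Gamma_{k:0}\xi_0\xi_0^*\Gamma_{k:0}^*]+\sum_{j=0}^k\sum_{\sigma\in\mathbb S}\mathbb P(s_{k-j}=\sigma)\,W_j(\sigma), \tag{8}
$$

where $W_j(\sigma)\triangleq\mathbb E_\sigma[\Gamma_{j:1}\Sigma(\sigma)\Sigma(\sigma)^*\Gamma_{j:1}^*]$.

*(a)⇒(b).* Fix $s_0=\tau$ and compare the initial states $\xi_0=v$ and $\xi_0=0$. In (8) they have the same double sum and, by (a), the same limit. Taking the trace of the difference gives $\mathbb E_\tau\|\Gamma_{k:0}v\|^2\to0$. Summing over the standard basis vectors $v$ gives $\mathbb E_\tau\|\Gamma_{k:0}\|^2\to0$. Conditioning on $s_1$, we conclude that $a_{k+1}\le\max_\tau\mathbb E_\tau\|\Gamma_{k:0}\|^2\to0$.

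*(b)⇒(c)* is immediate.

*(c)⇒(a).* We have $\|\Gamma_{k+h:1}\|^2\le\|\Gamma_{k+h:k+1}\|^2\|\Gamma_{k:1}\|^2$. Conditioning on $s_0,\dots,s_k$ gives $a_{k+h}\le a_ha_k$, so

$$
\sum_{k\ge0}a_k\le\frac{a_0+\dots+a_{h-1}}{1-a_h}<\infty.
$$

Let $c$ bound all $\|\Gamma(\sigma)\|^2$ and $\|\Sigma(\sigma)\|^2$. Conditioning on $(\xi_0,s_0)$ gives

$$
\mathbb E\|\Gamma_{k:0}\xi_0\|^2\le c\,a_k\,\mathbb E\|\xi_0\|^2\to0.
$$

Hence the mean and the first term of (8) tend to zero. Also $\|W_j(\sigma)\|\le c\,a_j$, which is summable. By (2) and dominated convergence, the double sum in (8) tends to $\sum_{j\ge0}\sum_\sigma\pi_\sigma W_j(\sigma)$. This limit does not depend on the initial condition. ∎

**Proof of Proposition 1.** Fix a matrix $U\in\mathbb F^{n_x\times n_x}$ and an initial mode $\sigma$ with sensing channel state $m$. Define the tuple $\mathbf T(k)$ by

$$
T_n(k)\triangleq\mathbb E_\sigma\big[Y_{k:1}UY_{k:1}^*\mathbf 1_{\{\eta_k=n\}}\big].
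$$

Conditioning on $s_0,\dots,s_k$ and using (i) and (6) gives $\mathbf T(k+1)=\mathcal V(\mathbf T(k))$. Thus $\mathbf T(k)=\mathcal V^k(\mathbf T(0))$. The tuple $\mathbf T(0)$ has $U$ in position $m$ and zeros elsewhere, and such tuples span the domain of $\mathcal V$.

If $a_k(Y)\to0$, then $\|T_n(k)\|\le\|U\|\,a_k(Y)\to0$. So $\mathcal V^k\to0$, that is, $\rho(\mathcal V)<1$.

Conversely, if $\rho(\mathcal V)<1$, take $U=\mathbb I$. Then $\mathbb E_\sigma\|Y_{k:1}\|^2=\sum_n\operatorname{tr}T_n(k)\to0$ for each of the finitely many $\sigma$. ∎

**Proof of Theorem 1.** By Lemma 1 and Proposition 1, it suffices to show that (7) is mean square stable if and only if $a_k(X)\to0$ and $a_k(Y)\to0$.

For $\varepsilon>0$, let $D=\varepsilon\mathbb I\oplus\mathbb I$. The rescaled state $D\xi_k$ obeys (3) with the matrices $\Gamma^\varepsilon\triangleq D\Gamma D^{-1}$ and $D\Sigma$. Its moments are $D\,\mathbb E[\xi_k]$ and $D\,\mathbb E[\xi_k\xi_k^*]D$. Since $D$ is invertible, the rescaled system is mean square stable exactly when (7) is. Multiplying block triangular matrices gives

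$$
\Gamma^\varepsilon_{k:1}=D\,\Gamma_{k:1}D^{-1}=\begin{bmatrix}X_{k:1}&\varepsilon Z_k\\0&Y_{k:1}\end{bmatrix},
$$

where $Z_k$ is the corner block of $\Gamma_{k:1}$. It does not depend on $\varepsilon$, and for each $k$ it takes finitely many values. Therefore

$$
\|\Gamma^\varepsilon_{k:1}\|^2=\|X_{k:1}\|^2+\|Y_{k:1}\|^2+\varepsilon^2\|Z_k\|^2. \tag{9}
$$

Suppose that $a_k(X)\to0$ and $a_k(Y)\to0$. Choose $h\ge1$ with $a_h(X)+a_h(Y)<1$. With $h$ fixed, choose $\varepsilon>0$ so small that

$$
a_h(X)+a_h(Y)+\varepsilon^2\max\|Z_h\|^2<1.
$$

By (9), $a_h(\Gamma^\varepsilon)<1$. By Lemma 1 the rescaled system is mean square stable, and hence so is (7).

Conversely, suppose that (7) is mean square stable. Lemma 1 gives $a_k(\Gamma)\to0$. By (9) with $\varepsilon=1$, both $a_k(X)$ and $a_k(Y)$ are at most $a_k(\Gamma)$, so they tend to zero.

This proves the first assertion. The second follows because (4) involves only $F$, while $\mathcal V$ involves only $M$. ∎
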